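\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{ON SHORTEST ADMISSIBLE PIVOTING SEQUENCES\\ FOR A LINEAR PROGRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forsgren and Wang showed that a solvable linear program with an $m\times n$ constraint matrix can be solved by at most $\min\{m,n\}$ pivots, each of which adds one row and one column to the basis matrix and keeps the primal and dual basic solutions nonnegative. We show that all these pivots can in addition be required to be admissible, with no nondegeneracy assumption. Each subproblem is then solved from the previous one by a single primal or dual simplex pivot, and no sequence of pivots of any kind reaches an optimal basis sooner.

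We also show that, from any basis of any linear program, the least number of admissible pivots needed to reach a terminal basis equals the distance to the nearest terminal basis. This reduces the bound $m+n$ of Fukuda and Terlaky to $\min\{m,n\}$, which is best possible. The proof decomposes a suitable optimal basis matrix, and resolves degeneracy by a Perron--Frobenius argument.
\end{abstract}

\section{Introduction}

A pivoting method for linear programming moves between bases by exchanging two variables at a time. The primal and dual simplex methods~\cite{Dan63,Lem54} and the finite criss-cross methods~\cite{Ter85,FT97} all use \emph{admissible} pivots. Such a pivot is applied to a violated primal or dual constraint, and has the sign needed to remove the violation. It is therefore natural to ask how few admissible pivots suffice, and what structure the intermediate bases can be given.

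Let $A$ be a real $m\times n$ matrix, and consider the pair
\[
(PLP)\quad
\begin{array}{ll}
\text{minimize} & c^Tx\\
\text{subject to} & Ax\ge b,\ x\ge0,
\end{array}
\qquad
(DLP)\quad
\begin{array}{ll}
\text{maximize} & b^Ty\\
\text{subject to} & A^Ty\le c,\ y\ge0.
\end{array}
\]
For sets $R_k$ of $k$ rows and $C_k$ of $k$ columns, let $(PLP_k)$ and $(DLP_k)$ be the problems of the same form with data $A_{R_kC_k}$, $b_{R_k}$ and $c_{C_k}$. Suppose that $(PLP)$ and $(DLP)$ are feasible. The main theorem of Forsgren and Wang~\cite{FW19} gives pivots $(i_k,j_k)$, $k=1,\dots,r$, with $r\le\min\{m,n\}$ and the following properties. For $R_k=\{i_1,\dots,i_k\}$ and $C_k=\{j_1,\dots,j_k\}$, the matrix $A_{R_kC_k}$ is nonsingular, and the solutions of
\begin{equation}\label{eq:sub}
A_{R_kC_k}x_{C_k}=b_{R_k},\qquad A_{R_kC_k}^Ty_{R_k}=c_{C_k}
\end{equation}
are nonnegative, and hence optimal to $(PLP_k)$ and $(DLP_k)$. For $k=r$, they solve the full problems. These pivots need not be admissible: a pivot may add a row and a column whose constraints are both already satisfied.

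We show in Theorem~\ref{thm:main} that there is always such a sequence in which \emph{every pivot is admissible}. Its length is the least order of an optimal basis matrix, so it is a shortest path to optimality among all pivot sequences. If the origin is primal or dual feasible, the objective values can also be made monotone. A sequence with these properties, except possibly the minimality of its length, can be computed in polynomial time.

A related result, Theorem~\ref{thm:general}, covers arbitrary initial bases and problems that are infeasible or unbounded. It shows that restricting the pivots to be admissible never increases the number needed to reach a terminal basis.

Besides~\cite{FW19}, the closest earlier results are the following. Fukuda, L\"uthi and Namiki~\cite{FLN97} proved that if the problem is solvable and both primal and dual nondegenerate, then the unique optimal basis $B^*$ can be reached from any basis $B$ by $|B^*\setminus B|$ admissible pivots. Fukuda and Terlaky~\cite{FT99} removed the nondegeneracy assumption, at the price of the weaker bound $m+n$. Neither result asserts nonnegativity of the intermediate solutions. More recently, Kukharenko and Sanit\`a~\cite{KS26} and Sanit\`a~\cite{San26} have bounded the number of degenerate simplex pivots needed at a single vertex. To the best of our knowledge, the bound $\min\{m,n\}$ on admissible pivots for general linear programs is new even without the nonnegativity requirement.

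The difficulty lies in degeneracy. For a fully nondegenerate problem the pivots of~\cite{FW19} are automatically admissible. A perturbation argument does not extend this to all problems, since admissibility is defined by strict inequalities that may be lost in the limit. We keep from~\cite{FW19} the idea of taking an optimal basis matrix apart by ratio tests. What is new is an invariant, called regularity below, and a way of deleting several rows and columns in a suitable order so that the invariant is restored.

\section{Existence of a shortest admissible pivoting sequence}\label{sec:main}

A \emph{basis} is a pair $(R,C)$ of sets of row and column indices such that $A_{RC}$ is square and nonsingular. Its \emph{order} is $|R|$, and the basis of order zero is the \emph{origin}. Its basic solutions $x$ and $y$ are given by $A_{RC}x_C=b_R$ and $A_{RC}^Ty_R=c_C$, all other components being zero. We write $s=Ax-b$ and $z=c-A^Ty$. The basis is \emph{nonnegative} if $x,y\ge0$, and \emph{optimal} if $x,y,s,z\ge0$. It is a standard fact that an optimal basis exists when both problems are feasible; see, e.g., \cite[Section~2]{FW19}. We denote by $e$ a vector of ones and by $e_i$ a unit vector.

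The basic variables of $(R,C)$ are $x_j$, $j\in C$, and $s_i$, $i\notin R$. The \emph{dictionary} expresses these variables and the objective as affine functions of the nonbasic variables. A \emph{pivot} exchanges a basic variable with a nonbasic variable that has a nonzero coefficient in its row. This coefficient is the pivot element. As in~\cite{FLN97,FT97}, the pivot is \emph{admissible} if either
\begin{itemize}
\item[(I)] the basic variable has a negative value and the pivot element is positive, or
\item[(II)] the nonbasic variable has a negative reduced cost and the pivot element is negative.
\end{itemize}
For $i\notin R$ and $j\notin C$, ``the pivot $(i,j)$'' is the exchange of $s_i$ and $x_j$, which leads to $(R\cup\{i\},C\cup\{j\})$. Its pivot element is $\bar a_{ij}=A_{ij}-A_{iC}A_{RC}^{-1}A_{Cj}'$, where $A_{Cj}'$ stands for the column $A_{Rj}$ indexed conformally with $A_{RC}^{-1}$; that is,
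\[
\bar a_{ij}=A_{ij}-A_{iC}A_{RC}^{-1}A_{Rj}.
\]
The new basic solutions $x'$ and $y'$ satisfy
\begin{equation}\label{eq:pivot}
x'_j=-s_i/\bar a_{ij},\qquad y'_i=z_j/\bar a_{ij}.
\end{equation}
In particular, the pivot $(i,j)$ is admissible of type (I) if and only if $s_i<0$ and $x'_j>0$.

By \emph{transposition} we mean replacing $(A,b,c)$ by $(-A^T,-c,-b)$. This interchanges the two problems, rows and columns, and the types (I) and (II). It also changes the sign of the objective value.

For a nonnegative basis $(R,C)$, let
\[
N=A_{RC}^{-1},\qquad I=\{i\in R:y_i=0\},\qquad J=\{j\in C:x_j=0\}.
\]
The rows of $N$ are indexed by $C$ and its columns by $R$. We call the basis \emph{regular} if
\[
\text{(a)}\ \ N_{JI}=0,\qquad
\text{(b)}\ \ N_{JR}\,e\le0,\qquad
\text{(c)}\ \ N_{CI}^T\,e\ge0.
\]
Transposition replaces $N$ by $-N^T$. It therefore preserves (a) and interchanges (b) and (c). Our first lemma supplies the basis that will be decomposed.

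\begin{lemma}[Existence of a regular optimal basis]\label{lem:regular}
If there is an optimal basis of order $r$, then there is a regular optimal basis of order at most $r$.
\end{lemma}

\begin{proof}
We modify the given basis $(R,C)$ in two steps, and start over whenever we meet an optimal basis of smaller order. This can happen at most $r$ times.

Suppose that an optimal basis has $N_{ji}\ne0$ for some $j\in J$ and $i\in I$. By Cramer's rule, $(R\setminus\{i\},C\setminus\{j\})$ is then a basis. It has the same basic solutions, and so is optimal. We may thus assume that (a) holds for every optimal basis that we meet.

In the first step, let $T=R\setminus I$. Minimize $e^Tx$ subject to $Ax-s=b$, $x\ge0$ and $s\ge0$, with the variables $x_j$, $j\notin C$, and $s_i$, $i\in T$, deleted. This problem in standard form has $(R,C)$ as a feasible basis and is bounded below. Hence it has a feasible basis $(R',C')$ with nonnegative reduced costs, where $R'\supseteq T$ and $C'\subseteq C$. The vector $y$ is supported on $R'$ and satisfies $(A^Ty)_{C'}=c_{C'}$. It is therefore the dual basic solution of $(R',C')$ for the original data, and $(R',C')$ is optimal. We may assume that $C'=C$, since otherwise the order has decreased. For $i\in R'\setminus T$, the reduced cost of $s_i$ in the auxiliary problem is $e^TA_{R'C}^{-1}e_i$. Thus $(R',C)$ satisfies (c). Rename it $(R,C)$.

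In the second step, apply the first step to the transposed problem. This gives an optimal basis that satisfies (b) and has the same $R$ and the same $x$. It remains to check that (c) is preserved. Let $S$ be the support of $x$. For any basis, $y_i=c_C^TNe_i$ for $i\in R$. Hence, under (a), the columns $Ne_i$, $i\in I$, are precisely the vectors $v$ supported on $S$ for which $A_{RS}v_S$ is a unit vector and $c_S^Tv_S=0$. Condition (c) thus depends only on $R$ and $S$, and neither has changed.
\end{proof}

To delete a row admissibly, we move $x$ so that the row becomes strictly violated, until a component of $x$ reaches zero. Several rows may have to be deleted in succession, and the next two lemmas treat this in a setting free of linear programming notation.

Let $x^0\in\R^p$ be strictly positive, and let $g_i\in\R^p$, $i\in W$, be linearly independent vectors with span $V$. A \emph{walk of length $t$} consists of distinct indices $i_1,\dots,i_t\in W$ and points $x^1,\dots,x^t\ge0$ with two properties. First, if $V_\tau$ denotes the span of $g_{i_1},\dots,g_{i_\tau}$, with $V_0=\{0\}$, then
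\[
x^\tau-x^{\tau-1}\in\{\alpha g_{i_\tau}:\alpha>0\}+V_{\tau-1},\qquad\tau=1,\dots,t.
\]
Second, each of the sets
\[
Z_\tau=\{j: x^{\tau-1}_j>0,\ x^\tau_j=x^{\tau+1}_j=\dots=x^t_j=0\},\qquad\tau=1,\dots,t,
\]
is nonempty. Since $x^0>0$, these sets partition $Z=\{j:x^t_j=0\}$.

The vectors $h_\tau=x^{\tau-1}-x^t$, $\tau=1,\dots,t$, form a basis of $V_t$. We order the vectors $\sum_\tau\lambda_\tau h_\tau$ of $V_t$ lexicographically by $(\lambda_1,\dots,\lambda_t)$. The symbol $\preceq$ denotes both this order and the lexicographic order of tuples.

\begin{lemma}\label{lem:lex}
Consider a walk of length $t$. For each $q\in\R^p$, the set $\{v\in V_t:(q+v)_Z\ge0\}$ has a least element $v(q)$ with respect to $\preceq$. The vector $q+v(q)$ vanishes at some index of each $Z_\tau$. Moreover, $v(0)=0$.
\end{lemma}

\begin{proof}
For $j\in Z_\tau$ we have $(h_\tau)_j>0$, and $(h_\sigma)_j=0$ for $\sigma>\tau$. Given $\lambda_1,\dots,\lambda_{\tau-1}$, the inequalities indexed by $Z_\tau$ therefore amount to a finite lower bound on $\lambda_\tau$, and do not involve later coefficients. The least element is obtained by setting $\lambda_1,\lambda_2,\dots$ in turn equal to their lower bounds. This makes one inequality in each $Z_\tau$ tight. For $q=0$, all the bounds are zero.
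\end{proof}

A walk may fail to continue because a ratio test has no blocking index. The following lemma, which is the core of the proof, shows that this can be avoided by ordering the indices properly.

\begin{lemma}[Existence of a complete walk]\label{lem:walk}
Assume that $\sum_{i\in W}\mu_ig_i\ge0$ and $\mu\ge0$ imply $\mu=0$. Then there is a walk of length $|W|$.
\end{lemma}

\begin{proof}
For a walk of length $t$, let $U=W\setminus\{i_1,\dots,i_t\}$, and let $d_i=g_i+v(g_i)$ for $i\in U$. Call the walk \emph{safe} if there is no nonzero vector $\xi\ge0$ of the form
\begin{equation}\label{eq:safe}
\xi=\sum_{i\in U}\mu_id_i+v,\qquad \mu\ge0,\quad v\in V_t,\quad v\preceq0.
\end{equation}
The walk of length zero is safe by assumption. It suffices to show that a safe walk of length $t<|W|$ has a safe extension.

Let $i\in U$. By safety, $d_i$ has a negative component, and by construction $(d_i)_Z\ge0$. Hence the largest $\alpha_i$ with $x^t+\alpha_id_i\ge0$ is finite and positive. Put $f_i=\alpha_id_i$. Appending the index $i$ and the point $x^t+f_i$ gives a walk of length $t+1$. Indeed, $d_i$ vanishes at an index of each $Z_\tau$, so these sets remain nonempty, and a blocking index belongs to the new set $Z_{t+1}$. We call this walk \emph{extension $i$}.

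Every $\xi\in V$ can be written uniquely as
\[
\xi=\sum_{l\in U}\mu_l(\xi)f_l+\sum_{\tau=1}^t\lambda_\tau(\xi)h_\tau.
\]
Define a linear map $\Lambda:V\to\R^{t+1}$ by
\[
\Lambda(\xi)=\Bigl(\lambda_1(\xi),\dots,\lambda_t(\xi),-\sum_{l\in U}\mu_l(\xi)\Bigr).
\]
We claim that if extension $i$ is not safe, then there is a vector $\xi^i\in V$ with
\begin{equation}\label{eq:witness}
\xi^i\ge0,\qquad \xi^i\ne0,\qquad \Lambda(\xi^i)\preceq0,\qquad
\mu_l(\xi^i)\ge0\ \text{ for } l\in U\setminus\{i\}.
\end{equation}

To prove the claim, let primes refer to extension $i$. We have $h'_\tau=h_\tau-f_i$ for $\tau\le t$, and $h'_{t+1}=-f_i$. For $v=\sum_{\tau=1}^{t+1}\lambda'_\tau h'_\tau\in V'_{t+1}$, it follows that
\[
\Lambda(v)=(\lambda'_1,\dots,\lambda'_t,\ \lambda'_1+\dots+\lambda'_{t+1}).
\]
Thus $v\preceq'0$ if and only if $\Lambda(v)\preceq0$. Next, let $l\in U\setminus\{i\}$. The vector $f_l-f_i=(x^t+f_l)-(x^t+f_i)$ is nonnegative on $Z'$, the zero set of $x^t+f_i$. Also, $(f_l-f_i)/\alpha_l\in g_l+V'_{t+1}$. The minimality in Lemma~\ref{lem:lex} gives
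\[
d'_l=(f_l-f_i)/\alpha_l+v_l,\qquad\text{with } v_l\in V'_{t+1},\ v_l\preceq'0.
\]
A vector $\xi^i$ showing that extension $i$ is not safe is therefore a nonnegative combination of the vectors $f_l-f_i$, plus some $v\in V'_{t+1}$ with $v\preceq'0$. Now $\Lambda(f_l-f_i)=0$, and $\mu_l(\cdot)$ vanishes on $V'_{t+1}$ for $l\ne i$. This proves \eqref{eq:witness}.

Suppose that no extension is safe. The square matrix $M$ with entries $M_{li}=\mu_l(\xi^i)$, $l,i\in U$, is nonnegative off its diagonal. Adding a multiple of the identity makes it nonnegative, and by the Perron--Frobenius theorem a nonnegative square matrix has a nonnegative eigenvector. Hence $M\nu=\rho\nu$ for some real $\rho$ and some nonzero $\nu\ge0$. Let $\xi=\sum_i\nu_i\xi^i$. Then $\xi\ge0$, $\xi\ne0$, $\Lambda(\xi)\preceq0$, and
\[
\xi=\rho\sum_{l\in U}\nu_lf_l+v,\qquad v\in V_t.
\]
The first $t$ entries of $\Lambda(\xi)$ are the coefficients of $v$, so $v\preceq0$.

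If $\rho\ge0$, this contradicts the safety of the given walk. If $\rho<0$, then $v=\xi+|\rho|\sum_l\nu_lf_l$ is nonnegative on $Z$. Lemma~\ref{lem:lex} gives $v\succeq v(0)=0$, so $v=0$. But then $\Lambda(\xi)=(0,\dots,0,|\rho|\,e^T\nu)\succ0$, which is again a contradiction.
\end{proof}

We can now pass from one regular basis to a smaller one. The bases in between are nonnegative, but are not required to be regular.

\begin{lemma}\label{lem:reduce}
Let $(R^0,C^0)=(R,C)$ be a regular basis of positive order. Then there are $w\ge1$ and nonnegative bases $(R^t,C^t)$, $t=1,\dots,w$, such that $(R^w,C^w)$ is regular and, for each $t$, the basis $(R^{t-1},C^{t-1})$ is obtained from $(R^t,C^t)$ by an admissible pivot that adds one row and one column.

If $c\ge0$, the bases can be chosen so that their objective values are nonincreasing in $t$. If $b\le0$, they can be chosen so that the values are nondecreasing in $t$.
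\end{lemma}

\begin{proof}
After transposition, if necessary, one of the following two cases holds. In each we select a nonempty set $W\subseteq R$ of rows to be deleted.

\emph{Case 1: $I\ne\emptyset$.} Let $W=I$.

\emph{Case 2: $I=J=\emptyset$, and $N$ has a positive entry.} Let
\[
\theta=\max_{j\in C,\,i\in R}\frac{N_{ji}}{x_jy_i}>0,\qquad
W_j=\{i\in R:N_{ji}=\theta x_jy_i\}.
\]
Choose $j^*\in C$ with $|W_{j^*}|$ as large as possible, and let $W=W_{j^*}$.

\medskip
\emph{The walk.} Let $S=C\setminus J$ and $w=|W|$. In both cases $N_{JW}=0$. The vectors $g_i=-Ne_i$, $i\in W$, are thus supported on $S$, and they are linearly independent. We regard them as vectors in $\R^S$ and check the assumption of Lemma~\ref{lem:walk}. In Case~1, (c) gives $e^Tg_i\le0$. Hence $\mu\ge0$ and $\sum_i\mu_ig_i\ge0$ imply $\sum_i\mu_ig_i=0$, and so $\mu=0$. In Case~2, component $j^*$ of every $g_i$ is negative, which gives the same conclusion.

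Lemma~\ref{lem:walk} now gives a walk of length $w$ from $x^0=x_S$. Extending vectors by zeros where needed, we may write
\begin{equation}\label{eq:xt}
x^t=x-\sum_{\tau=1}^tu^t_\tau Ne_{i_\tau}\ge0,\qquad u^t_t>0,\qquad t=1,\dots,w.
\end{equation}
Let $q=-Ne$, so that $q_J\ge0$ by (b), and let $q'=q+v(q_S)$. By Lemma~\ref{lem:lex}, $q'_Z\ge0$ and there are indices $j_\tau\in Z_\tau$ with $q'_{j_\tau}=0$, $\tau=1,\dots,w$. Define
\[
R^t=R\setminus\{i_1,\dots,i_t\},\qquad C^t=C\setminus\{j_1,\dots,j_t\}.
\]

\emph{Primal solutions and admissibility.} By \eqref{eq:xt},
\[
(Ax^t-b)_{R^t}=0,\qquad (Ax^t-b)_{i_t}=-u^t_t<0.
\]
Since $j_\tau\in Z_\tau$ for all $\tau$, the vector $x^t$ is supported on $C^t$, and $x^{t-1}_{j_t}>0$. Assume inductively that $A_{R^{t-1}C^{t-1}}$ is nonsingular. Then $A_{R^tC^{t-1}}$ has a one-dimensional null space. It is spanned by $(x^{t-1}-x^t)_{C^{t-1}}$, whose component $j_t$ is nonzero. Hence $A_{R^tC^t}$ is nonsingular, and $x^t$ is the primal basic solution of $(R^t,C^t)$. By \eqref{eq:pivot}, the pivot $(i_t,j_t)$ from $(R^t,C^t)$ to $(R^{t-1},C^{t-1})$ is admissible of type~(I).

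\medskip
\emph{Dual solutions.} We exhibit a vector $\hat y\ge0$ whose support is exactly $R^w=R\setminus W$ and which satisfies $(A^T\hat y)_{C^1}=c_{C^1}$. Such a vector is the dual basic solution of $(R^t,C^t)$ for every $t\ge1$. In Case~1, take $\hat y=y$.

In Case~2, write $j=j_1$, and let $\beta_i=\theta y_i-N_{ji}/x_j\ge0$ for $i\in R$. Since $j\in Z_1$, we have $x^t_j=0$ for all $t\ge1$. From \eqref{eq:xt} and $W=W_{j^*}$ we obtain
\[
0=\frac{x^t_j}{x_j}=\frac{x^t_{j^*}}{x_{j^*}}+\sum_{\tau=1}^tu^t_\tau\beta_{i_\tau},\qquad t=1,\dots,w.
\]
As $x^t_{j^*}\ge0$ and $u^t_t>0$, induction on $t$ gives $\beta_{i_t}=0$ for every $t$. Thus $W\subseteq W_j$, and the choice of $j^*$ forces $W=W_j$. Let $\hat y$ be zero outside $R$, with
\[
\hat y_R=\frac{\beta}{\theta}=y_R-\frac{N^Te_j}{\theta x_j}.
\]
This vector is nonnegative with support $R\setminus W$, and $A_{RC}^T\hat y_R=c_C-e_j/(\theta x_j)$, as required.

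\medskip
\emph{Regularity.} Since $\hat y_{R^w}>0$, conditions (a) and (c) are vacuous for $(R^w,C^w)$. The vector $q'$ is supported on $C^w$. We have $(Aq)_R=-e$ and $(Ag_i)_{R^w}=0$ for $i\in W$, so $(Aq')_{R^w}=-e$. Hence $q'_{C^w}=-A_{R^wC^w}^{-1}e$. The zero components of $x^w_{C^w}$ lie in $J\cup Z$. There $q'_J=q_J\ge0$ and $q'_Z\ge0$, which proves (b).

\medskip
\emph{Objective values.} For $t\ge1$, the objective value of $(R^t,C^t)$ is $b^T\hat y$. It equals $b^Ty$ in Case~1, and $b^Ty-1/\theta$ in Case~2. Thus the value changes only if $I=J=\emptyset$. It then decreases if Case~2 is applied to the given problem, and increases if Case~2 is applied to the transposed problem. If $c\ge0$, then $N^Tc_C=y_R>0$ shows that $N$ has a positive entry, so the first alternative is available. If $b\le0$, then $Nb_R=x_C>0$ shows that $N$ has a negative entry, so the second is available.
\end{proof}

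Repeated use of Lemma~\ref{lem:reduce} takes a regular optimal basis down to the origin. Read in the opposite direction, this gives the main result.

\begin{theorem}\label{thm:main}
Assume that $(PLP)$ and $(DLP)$ are feasible, and let $r$ be the least order of an optimal basis, so that $r\le\rank A\le\min\{m,n\}$. Then there are distinct rows $i_1,\dots,i_r$ and distinct columns $j_1,\dots,j_r$ for which the sets $R_k=\{i_1,\dots,i_k\}$ and $C_k=\{j_1,\dots,j_k\}$ have the following properties.
\begin{itemize}
\item[\rm(i)] For $k=1,\dots,r$, the matrix $A_{R_kC_k}$ is nonsingular, and the solutions of \eqref{eq:sub} are nonnegative and optimal to $(PLP_k)$ and $(DLP_k)$.
\item[\rm(ii)] For $k=1,\dots,r$, the pivot $(i_k,j_k)$ at the basis $(R_{k-1},C_{k-1})$ is admissible. It is a primal or a dual simplex pivot for $(PLP_k)$.
\item[\rm(iii)] The basis $(R_r,C_r)$ is optimal for $(PLP)$ and $(DLP)$.
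\item[\rm(iv)] No sequence of fewer than $r$ pivots, admissible or not, leads from the origin to an optimal basis.
\end{itemize}
If $c\ge0$, the objective values of the bases $(R_k,C_k)$, $k=0,\dots,r$, can in addition be made nondecreasing in $k$. If $b\le0$, they can be made nonincreasing in $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regular}, there is a regular optimal basis of order $r$. Apply Lemma~\ref{lem:reduce} until the order is zero, and list the bases by increasing order. This gives (iii), admissibility, nonnegativity and the statement on objective values. Nonnegative solutions of \eqref{eq:sub} are feasible to $(PLP_k)$ and $(DLP_k)$ and have equal objective values, so (i) holds.

Consider a pivot $(i,j)=(i_k,j_k)$ of type (I). As $y'_i\ge0$, \eqref{eq:pivot} gives $z_j\ge0$. The bases before and after the pivot are therefore both dual feasible for $(PLP_k)$, and the leaving variable $s_i$ is negative. This is a dual simplex pivot. By transposition, a pivot of type (II) is a primal simplex pivot, and (ii) follows. Finally, (iv) holds because a pivot changes the order by at most one.
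\end{proof}

The construction is effective once some optimal basis is known.

\begin{proposition}\label{prop:alg}
Given an optimal basis of order $\bar r\ge1$, a sequence of length at most $\bar r$ with properties {\rm(i)--(iii)} and the monotonicity of Theorem~\ref{thm:main} can be found by solving $O(\bar r^3)$ auxiliary linear programs and performing polynomially many arithmetic operations. For rational data, such a sequence can be computed from $(A,b,c)$ in polynomial time.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:regular} uses $O(\bar r)$ linear programs. The walks have total length at most $\bar r$, and at each step at most $\bar r$ extensions are tested for safety. Write $v=\sum_\tau\lambda_\tau h_\tau$ in \eqref{eq:safe}. A walk of length $t$ is safe if and only if $\mu\ge0$ and $\xi\ge0$ are inconsistent with each of the $t+1$ normalizations
\[
\lambda_1=\dots=\lambda_{\tau-1}=0,\ \lambda_\tau=-1\quad(\tau=1,\dots,t),
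\qquad\text{and}\qquad \lambda=0,\ e^T\mu=1.
\]
This gives the count.

The nonsingularity argument in the proof of Lemma~\ref{lem:reduce} applies to a walk of any length and any choice of $j_\tau\in Z_\tau$. Every point $x^t$ is therefore a basic solution. Choosing the $j_\tau$ among the zeros of $d_i$ shows that $-d_i$ is a column of the inverse of a basis matrix, extended by zeros. All auxiliary problems thus have polynomial encoding length. Linear programs can be solved in polynomial time, and an optimal basis can be recovered from a primal-dual optimal pair in strongly polynomial time~\cite{Meg91}.
\end{proof}

With a strongly polynomial solver, such as the recent one in~\cite{LTF26}, the procedure is strongly polynomial. It need not find an optimal basis of least order.

We close the section with four examples. First, (ii) does not follow from the other properties, even when the optimal basis is unique and nondegenerate. For
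\[
A=\begin{pmatrix}1&0\\1&-1\end{pmatrix},\qquad
b=\begin{pmatrix}1\\0\end{pmatrix},\qquad
c=\begin{pmatrix}2\\-1\end{pmatrix},
\]
the sequence $(2,1)$, $(1,2)$ satisfies (i), (iii) and (iv). Its first pivot has $s_2=0$ and $z_1=2$, and is not admissible. The sequence $(2,2)$, $(1,1)$ has all four properties.

Second, the final basis cannot be prescribed, even among optimal bases of least order. For $n=1$, $c=0$ and the constraints $x\ge1$ and $-x\ge-2$, both bases of order one are optimal. Only the first can be reached by admissible pivots.

Third, the bound $\min\{m,n\}$ is attained. For $m\le n$, take $b=e$, $c=e$ and the constraints $x_i\ge1$, $i=1,\dots,m$. For $m>n$, transpose.

Fourth, monotonicity may fail when the origin is neither primal nor dual feasible. For
\[
A=\begin{pmatrix}-2&1\\1&-1\end{pmatrix},\qquad
b=\begin{pmatrix}1\\-2\end{pmatrix},\qquad
c=\begin{pmatrix}-5\\2\end{pmatrix},
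\]
the only nonnegative basis of order one is $(\{1\},\{2\})$. The objective values along the only sequence satisfying (i) and (iii) are $0$, $2$ and $1$.

\section{Arbitrary initial bases and infeasible problems}

We now drop the feasibility assumption. A basis is \emph{primal inconsistent} if some basic variable has a negative value and no positive coefficient in its dictionary row. It is \emph{dual inconsistent} if some nonbasic variable has a negative reduced cost and no negative coefficient in its dictionary column. These conditions certify that $(PLP)$ and $(DLP)$, respectively, are infeasible, and transposition interchanges them. A basis is \emph{terminal} if it is optimal, primal inconsistent or dual inconsistent.

Nonnegativity has to be given up in this setting. For
\[
A=\begin{pmatrix}1&-2\\-2&1\end{pmatrix},\qquad b=e,\qquad c=-e,
\]
the origin is not terminal, and every basis of order one has $x_jy_i<0$. Admissibility and minimal length can still be achieved. The proof moves a known solution towards a basic one by a ratio test. This technique comes from Fukuda and Terlaky~\cite{FT99} (see also~\cite[Lemma~5]{San26}), and we apply it to a Farkas certificate of least support.

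\begin{lemma}\label{lem:farkas}
Assume that $(PLP)$ is infeasible, so that the set
\[
Y=\{y\ge0:A^Ty\le0,\ b^Ty>0\}
\]
is nonempty by Farkas' lemma. Let $\kappa$ be the least number of nonzero components of a vector in $Y$. Then every primal inconsistent basis has order at least $\kappa-1$. Moreover, some primal inconsistent basis can be reached from the origin by $\kappa-1$ admissible pivots, each adding one row and one column.
\end{lemma}

\begin{proof}
Every dictionary row is a linear combination of the equations $s=Ax-b$. With all variables on the left, it reads
\begin{equation}\label{eq:row}
\hat y^Ts-(A^T\hat y)^Tx=-b^T\hat y
\end{equation}
for some $\hat y$. The row shows primal inconsistency if and only if $\hat y\in Y$. At a basis $(R,C)$, at most $|R|+1$ of the variables $s_i$ appear in the row. This proves the first statement.

Let $T$ be the support of a vector in $Y$, with $|T|=\kappa$. We maintain a basis $(R,C)$ with $R\subseteq T$, and a vector $y^*\in Y$ with support $T$ and $(A^Ty^*)_C=0$. Initially, $R=C=\emptyset$. The current basic solution satisfies $s^Ty^*=-b^Ty^*<0$, so $s_i<0$ for some $i\in T\setminus R$. Let $\hat y$ give the row of $s_i$ in \eqref{eq:row}. It is supported on $R\cup\{i\}$, and
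\[
(A^T\hat y)_C=0,\qquad (A^T\hat y)_j=\bar a_{ij}\ \text{ for } j\notin C,\qquad b^T\hat y=-s_i>0.
\]
Let $y(\lambda)=(1-\lambda)y^*+\lambda\hat y$, and let $\bar\lambda$ be the largest $\lambda\in[0,1]$ with $A^Ty(\lambda)\le0$. Then $y(\lambda)_T>0$ for $0\le\lambda\le\bar\lambda$. Otherwise, the first $\lambda$ at which one of these components vanishes would give a vector in $Y$ with smaller support.

If $\bar\lambda=1$, then $\hat y\in Y$ and $T=R\cup\{i\}$. The basis is then primal inconsistent and has order $\kappa-1$. If $\bar\lambda<1$, there is a $j\notin C$ with $(A^Ty(\bar\lambda))_j=0$ and $\bar a_{ij}>0$. The pivot $(i,j)$ is admissible, and we continue with $(R\cup\{i\},C\cup\{j\})$ and $y(\bar\lambda)$. Since $R$ grows within $T$, the case $\bar\lambda=1$ eventually occurs.
\end{proof}

In the next theorem, a basis is identified with its set of basic variables.

\begin{theorem}\label{thm:general}
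Let $A$, $b$ and $c$ be arbitrary, let $B$ be any basis, and let
\[
\delta=\min\{\,|B'\setminus B| : B'\text{ is a terminal basis}\,\}.
\]
Then $\delta\le\min\{m,n\}$, and there is a sequence of $\delta$ admissible pivots from $B$ to a terminal basis in which no variable is exchanged twice. No shorter sequence of pivots leads from $B$ to a terminal basis.
\end{theorem}

\begin{proof}
Up to a constant in the objective, the dictionary of $B$ is a problem of the form $(PLP)$ with an $m\times n$ matrix. It has the same bases and dictionaries as the original problem, and $B$ is its origin. The order of a basis $B'$ in this problem is $|B'\setminus B|$, which is at most $\min\{m,n\}$. We may thus assume that $B$ is the origin.

A terminal basis exists. If both problems are feasible, there is an optimal one, and otherwise Lemma~\ref{lem:farkas} or its transposed version applies. Take a terminal basis of order $\delta$. If it is optimal, Theorem~\ref{thm:main} gives the sequence. If it is primal inconsistent, Lemma~\ref{lem:farkas} gives a sequence of length $\kappa-1\le\delta$. The dual inconsistent case follows by transposition. In each case every pivot adds a new row and a new column, so no variable is exchanged twice. Since a pivot changes the order by at most one, no sequence has length less than $\delta$.
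\end{proof}

\section{Summary}

Every solvable linear program can be built up from the origin one row and one column at a time, so that each subproblem is solved by exactly one primal or dual simplex pivot. The number of steps is the least order of an optimal basis. A single sequence thus has the nonnegativity property of Forsgren and Wang~\cite{FW19}, the admissibility of Fukuda and Terlaky~\cite{FT99}, and the optimal length that Fukuda, L\"uthi and Namiki~\cite{FLN97} obtained under nondegeneracy. Admissibility and optimal length persist for arbitrary initial bases and for infeasible and unbounded problems.

The construction in Proposition~\ref{prop:alg} begins by solving the linear program. It does not give a rule that selects the next pivot by a simple inspection of the current dictionary, and we leave the existence of such a rule open.

\end{document}
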